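\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Cv}{C_{\mathrm{Var}}}
\newcommand{\Trel}{T_{\mathrm{rel}}}
\newcommand{\Tmix}{T_{\mathrm{mix}}}

\title{Spectral Independence beyond Pairwise Interactions:\\
Sampling Lower Bounds via Doubling Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
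An $\eta$-spectrally independent distribution on $\{0,1\}^n$ with full support and bounded marginals can be sampled in $n^{O(1+\eta)}$ steps of the Glauber dynamics. Chen, Liu, and Vigoda removed $\eta$ from the exponent of $n$ for spin systems of bounded degree. We show that for general distributions no algorithm can do so. For $\eta$ above an absolute constant, sampling and approximate counting require $n^{\Omega(\eta)}$ evaluations of the weight function, even if all conditional marginals are within $n^{-1/4}$ of $1/2$ and spectral independence holds under all external fields. For weights given by circuits, time $n^{o(\eta)}$ is impossible under the randomized Exponential Time Hypothesis. For Markov random fields of maximum degree $\Delta$ with arbitrary clique potentials, sampling requires $\Delta^{\Omega(\eta)}n$ queries. This matches the Chen--Liu--Vigoda bound up to the constant in the exponent and a factor $\log n$.

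We also find the order of the exponent for the Glauber dynamics at every $\eta>0$. Among full-support distributions with bounded marginals whose influence matrices have spectral radius at most $\eta$, the largest relaxation time is $n^{1+\Theta(\min\{\eta,\eta^2\})}$. Our main examples apply singular doubling weights on the integers to the Hamming weights of blocks of coordinates.
\end{abstract}

\noindent\textbf{Key words.} spectral independence, Glauber dynamics, query complexity, approximate counting, doubling measures

\section{Introduction}\label{sec:intro}

This paper proves that the running time $n^{O(\eta)}$ guaranteed by spectral independence is the best possible for general distributions, up to the constant in the exponent. The lower bound holds for all algorithms, and for distributions whose conditional marginals are almost uniform.

We work with a weight function $W:\{0,1\}^n\to\R_{>0}$, its partition function $Z=\sum_xW(x)$, and the distribution $\mu=W/Z$. A step of the \emph{Glauber dynamics} resamples a uniformly random coordinate conditioned on the others. We write $\Trel$ for the inverse spectral gap of this chain and $\Tmix$ for its mixing time to total variation distance $1/4$.

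A \emph{pinning} $\tau$ fixes the values of some coordinates and leaves the rest free. The \emph{influence matrix} of the conditional distribution $\mu^\tau$ is indexed by the free coordinates. It has zero diagonal and entries
\[
\Psi^\tau(i,j)=\mu^\tau(x_j=1\mid x_i=1)-\mu^\tau(x_j=1\mid x_i=0).
\]
Its eigenvalues are real and at least $-1$. The distribution is \emph{$\eta$-spectrally independent} if $\lambda_{\max}(\Psi^\tau)\le\eta$ for all $\tau$. It is so \emph{under all external fields} if this remains true after multiplying $W$ by $\prod_i\lambda_i^{x_i}$, for any positive $\lambda_i$. It is \emph{$b$-marginally bounded} if, under every pinning, every free coordinate takes each value with probability at least $b$.

Anari, Liu, and Oveis Gharan~\cite{ALO} introduced spectral independence and combined it with the local-to-global theorem of Alev and Lau~\cite{AL}. For fixed $b$ and $\eta$ their argument gives $\Trel=O(n^{1+\eta})$. Chen, Liu, and Vigoda~\cite{CLV} then proved that spin systems on graphs of maximum degree $\Delta$ satisfy
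\begin{equation}\label{eq:CLV}
\Tmix\le(\Delta/b)^{O(1+\eta/b^2)}\,n\log n .
\end{equation}
The factor $n\log n$ is necessary by a theorem of Hayes and Sinclair~\cite{HS}. The proof of \eqref{eq:CLV} first factorizes entropy into blocks of linear size, a step that is valid for arbitrary distributions. It then passes from blocks to single sites, and only this second step uses the graph. The first open problem in~\cite{CLV} asks whether the dependence on $\Delta$ and $\eta$ can be improved.

Blanca et al.~\cite{BCCPSV} lowered the exponent to $O(1+\eta/b)$; see also~\cite{JPV} for the spectral gap. Recently, Guo and Pan~\cite[Theorem~1.1]{GP} removed $\Delta$ altogether for pairwise interactions. They also showed that their theorem fails for many-body interactions, by a full-support example in which the magnetization has a bottleneck near zero~\cite[Proposition~8.1]{GP}. This is the closest earlier result to ours. Simpler slow examples exist when marginals may be tiny, such as two bits that almost always agree; compare~\cite[Remark~6]{AJKPV}.

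A bottleneck for one Markov chain does not make sampling hard. For instance, a weight that depends only on the magnetization is determined by $n+1$ of its values. One could therefore hope that some other algorithm samples from every marginally bounded, spectrally independent distribution in time $g(\eta,b)\,n^{O(1)}$. We rule this out. It is convenient to measure marginal bounds on a logarithmic scale.

\begin{definition}[Smoothness]
A weight $W$, or its distribution, is \emph{$\delta$-smooth} if $W(x)\le e^\delta W(x')$ whenever $x$ and $x'$ differ in one coordinate. We always take $0<\delta\le1$ and write $D=n\delta^2$.
\end{definition}

This is the same as $b$-marginal boundedness with $b=1/(1+e^\delta)>1/4$. It puts every conditional marginal within $\delta/4$ of $1/2$. In the next theorem an algorithm accesses $W$ by adaptively querying its values.

\begin{theorem}\label{thm:query}
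There are absolute constants $c,\eta_0>0$ such that the following holds whenever $\eta\ge\eta_0$ and $D=n\delta^2\ge\eta^2$. Let $\mathcal W$ be the class of $\delta$-smooth weights on $\{0,1\}^n$ that are $\eta$-spectrally independent under all external fields. Consider a randomized algorithm that makes at most $D^{c\eta}$ queries.
\begin{enumerate}[(a)]
\item If it outputs a configuration, then for some $W\in\mathcal W$ its output distribution is at total variation distance at least $1-D^{-c\eta}$ from $\mu$.
\item If it outputs a number, then for some $W\in\mathcal W$ the probability that this number is within a factor $D^{c\eta}$ of $Z$ is less than $2/3$.
\end{enumerate}
\end{theorem}

\begin{remark}
By Theorem~\ref{thm:relax} below and the bound $\Tmix\le\lceil\Trel\log(4/\min_x\mu(x))\rceil$, the Glauber dynamics samples with $O_\eta(n^2D^\eta)$ queries. So if $\delta=n^{-\beta}$ for a fixed $0\le\beta<1/2$, the query complexity of sampling is $n^{\Theta(\eta)}$ for $\eta\ge\eta_0$. At $\beta=1/2$ it drops to $O_\eta(n^2)$.
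\end{remark}

The hardness persists when the algorithm is given a description of $W$.

\begin{theorem}\label{thm:eth}
Consider inputs consisting of an integer $\eta$ and a Boolean circuit of size $s\ge n$ that computes a rational weight $W$ on $\{0,1\}^n$. The weight is promised to be $n^{-1/4}$-smooth and $\eta$-spectrally independent under all external fields. Let $g,h$ be computable functions with $h(\eta)=o(\eta)$. Under the randomized Exponential Time Hypothesis, no randomized algorithm running in time $g(\eta)s^{h(\eta)}$ samples within total variation distance $1/2$ of $\mu$, and none estimates $Z$ within a factor $2$ with probability $2/3$.
\end{theorem}

\subsection{Result for the Glauber Dynamics}

Theorems~\ref{thm:query} and~\ref{thm:eth} concern large $\eta$. By analogy with Dobrushin's condition, one might expect that a small enough constant $\eta$ forces $\Trel=O(n)$. We show that no positive constant does, but that the loss in the exponent is only quadratic in $\eta$ when the negative eigenvalues are also small.

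Call $\mu$ \emph{two-sided $\eta$-spectrally independent} if all eigenvalues of all $\Psi^\tau$ lie in $[-\eta,\eta]$. For $\eta\ge1$ this is the usual notion. For every $\eta$ it follows from the bound $\max_i\sum_j|\Psi^\tau(i,j)|\le\eta$ on the \emph{total influence}, which is how spectral independence is often verified.

\begin{theorem}\label{thm:relax}
Let $\eta>0$ and $D=n\delta^2\ge1$. Let $T^*$ be the supremum of $\Trel$ over all $\delta$-smooth, two-sided $\eta$-spectrally independent distributions on $\{0,1\}^n$. Then
\[
c_\eta\,nD^{\alpha_-(\eta)}\le T^*\le C_\eta\,nD^{\alpha_+(\eta)},
\]
where $c_\eta,C_\eta>0$ depend only on $\eta$ and, for an absolute constant $c>0$,
\[
\alpha_-(\eta)=\max\Big\{c\min\{\eta,1\}^2,\ \frac{\eta-1}{2}\Big\},
\qquad
\alpha_+(\eta)=\min\{5\eta^2,\ \eta\}.
\]
\end{theorem}

Both exponents are $\Theta(\min\{\eta,\eta^2\})$. The quadratic upper bound improves the exponent $1+\eta$ obtained from~\cite{AL,ALO}, and it needs no bound on the marginals. The influence matrix for larger alphabets is recalled in Section~\ref{sec:prelim}.

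\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for $\eta\le1/5$, every two-sided $\eta$-spectrally independent distribution on $[q]^n$ satisfies $\Trel\le Cn^{1+5\eta^2}$.
\end{theorem}

\subsection{Result for Markov Random Fields}

A \emph{Markov random field} on a graph $G$ is a distribution whose weight is a product of positive potentials, each depending on the spins in one clique of $G$. The proof of \eqref{eq:CLV} uses the interactions only through the conditional independence of the components of an induced subgraph. Hence it applies to Markov random fields, and gives $\Tmix\le\Delta^{O(1+\eta)}n\log n$ when $b=1/4$. In this class the power of $\Delta$ is necessary.

\begin{theorem}\label{thm:mrf}
Let $\Delta\ge3$ and let $n\ge256\Delta$ be a multiple of $\Delta$. Consider binary Markov random fields on $n$-vertex graphs of maximum degree at most $\Delta$ that are $\frac14$-marginally bounded and $\eta$-spectrally independent.
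\begin{enumerate}[(a)]
\item For every $\eta>0$, one of them has $\Tmix\ge c_\eta\Delta^{\alpha_-(\eta)}\,n\log(n/\Delta)$.
\item There are absolute constants $c,\eta_0>0$ such that, if $\eta\ge\eta_0$ and $\Delta\ge\eta^2$, every algorithm that samples from all of them within total variation distance $1/2$ makes at least $\Delta^{c\eta}n$ queries to the potentials in the worst case.
\end{enumerate}
\end{theorem}

Our examples use many-body interactions. By~\cite{GP}, no such lower bounds hold for pairwise interactions at fixed $b$.

\section{Proof Outline}\label{sec:outline}

Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $|x|=\sum_ix_i$. We fix a constant $\gamma\in(0,1/4]$ with $1/\gamma\in\Z$, namely the decoding radius of the code in Fact~\ref{fact:code}, and set
\[
a_*=1-32^{-1/\gamma},\qquad \rho=\frac{1+a_*}{1-a_*}.
\]
A \emph{tilt} of $W$ is a distribution proportional to $\pi(x)W(x)$, where $\pi$ is a product measure with means $p_i\in[0,1]$. Its free coordinates are those with $0<p_i<1$. Tilts cover all combinations of pinnings and external fields.

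\subsection{Doubling Weights and Spectral Independence}

Suppose $W(x)=w(|x|)$. Under a product measure, $|x|$ fluctuates on some scale $s\le\sqrt n$, and the influences in the corresponding tilt are determined by $w$ smoothed at that scale. Oscillations of $w$ at finer scales average out, and those at coarser scales are nearly constant. So we can let $w$ oscillate at logarithmically many scales while the influences feel only a bounded number of them.

Let $\chi(u)=1$ if $u\equiv1,2\pmod4$, and $\chi(u)=-1$ if $u\equiv0,3\pmod4$.

\begin{definition}[Cascade Weight]\label{def:cascade}
Let $0<a\le a_*$, let $\ell$ be a power of $4$, and let $z=(z_0,\dots,z_{J-1})\in\{\pm1\}^J$. For $t\in\Z$ put $\chi_j(t)=\chi(\lfloor t/(4^j\ell)\rfloor)$ and
\[
\omega_z(t)=\prod_{j=0}^{J-1}\big(1+az_j\chi_j(t)\big),
\qquad
w_z(t)=\frac1\ell\sum_{u=0}^{\ell-1}\omega_z(t+u).
\]
\end{definition}

The sign pattern $-,+,+,-$ is due to Kahane~\cite{Kah}, and products of this kind are standard examples of singular doubling measures. We need the following elementary properties.

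\begin{lemma}\label{lem:basic}
The function $w_z$ has period $L=4^J\ell$. Over a period its mean is $1$, and the mean of $1/w_z$ is at least $(1-a^2)^{-J}/\rho$. Moreover, $\omega_z/\rho\le w_z\le\rho\,\omega_z$, and consecutive values of $w_z$ are within a factor $\min\{\rho,e^{\rho/\ell}\}$ of each other.
\end{lemma}

We will combine these weights by sums and maxima, which do not preserve spectral independence in general. We therefore use a condition that is linear in $W$.

\begin{definition}[Tame Weight]
Let $K\ge1$. A weight $W$ is \emph{$K$-tame} if
\[
\pi(W\Lambda^2)\le K\,\pi(W)\,\pi(\Lambda^2)
\]
for every product measure $\pi$, with means $p_i\in[0,1]$, and every $\Lambda(x)=\sum_iu_i(x_i-p_i)$.
\end{definition}

The next lemma is the main estimate of the paper. Its constant does not depend on the number $J$ of scales.

\begin{lemma}\label{lem:cascade}
There is an absolute integer $K_0\ge1$ such that, for every cascade weight and every $n$, the weight $W(x)=w_z(|x|)$ is $K_0$-tame, and each of its tilts has total influence at most $K_0a$.
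\end{lemma}

\subsection{Hiding the Mass}

We split the coordinates into $\Theta(\eta)$ blocks and give each block a cascade weight with $\Theta(\log D)$ scales. Most of the mass then lies on configurations whose signs $\chi_j$ nearly agree with the $\Theta(\eta\log D)$ secret signs $z$. Taking a maximum with a constant makes the weight flat everywhere else.

\begin{proposition}\label{prop:plant}
There is an absolute constant $\eta_0$ such that the following holds for $\eta\ge\eta_0$ and $D=n\delta^2\ge\eta^2$. There are an integer $d\ge c\eta\log D$, a map $\xi:\{0,1\}^n\to\{\pm1\}^d$, and weights $W_z$ indexed by $z\in\{\pm1\}^d$, such that:
\begin{enumerate}[(i)]
\item $W_z$ is $\delta$-smooth and $\eta$-spectrally independent under all external fields;
\item $W_z=1$ outside $A_z=\{x:\xi(x)\text{ and }z\text{ differ in at most }\gamma d\text{ places}\}$;
\item $\sum_xW_z(x)\ge4^d2^n$, so that $\mu_z(A_z)\ge1-4^{-d}$ for $\mu_z\propto W_z$;
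\item $d\le n$, and both $\xi(x)$ and the rational number $W_z(x)$ are computable from $x,z$ in time polynomial in $n$.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:query} follows by choosing $z$ at random, as is usual for oracle lower bounds. For Theorem~\ref{thm:eth} we let $z$ encode a solution of a hard problem. The idea of using error-correcting codes to convert an oracle bound into a computational one comes from work of Dobzinski and Vondr\'ak~\cite{DV} on submodular maximization.

\subsection{Relaxation Time and Variance Contraction}

Let $\Cv(\mu)$ be the least constant such that $\Var f\le\Cv(\mu)\sum_i\mu[\Var_if]$ for all $f$. Here $\Var_Sf$ is the variance of $f$ conditioned on the coordinates outside $S$. It is standard that $\Trel=n\,\Cv(\mu)$.

Under a single cascade weight, $|x|$ moves like a random walk among conductances $w_z$. As in one-dimensional homogenization, the walk is slowed by the product of the means of $w_z$ and $1/w_z$. By Lemma~\ref{lem:basic}, each scale contributes a factor $1/(1-a^2)$.

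\begin{proposition}\label{prop:small}
For every $\eta>0$ and $D=n\delta^2\ge1$ there is a $\delta$-smooth distribution on $\{0,1\}^n$ whose tilts all have total influence at most $\eta$ and for which $\Cv\ge c\,D^{c\min\{\eta,1\}^2}$.
\end{proposition}

For large $\eta$, a bottleneck at zero magnetization gives an explicit exponent. This mechanism is the one used in~\cite{GP}. We choose the weight so that the influence bound can be verified without any loss in $\eta$.

\begin{proposition}\label{prop:large}
For every $\eta\ge1$ and $D=n\delta^2\ge1$ there is a $\delta$-smooth, $\eta$-spectrally independent distribution on $\{0,1\}^n$ with $\Cv\ge c_\eta D^{(\eta-1)/2}$.
\end{proposition}

For the upper bounds we pin coordinates in a random order. The usual local-to-global argument~\cite{AL,CLV} tracks the conditional variance of $f$. We track a resolvent of the influence matrix instead, chosen so that the term linear in $\Psi$ cancels from its rate of decay.

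\begin{lemma}\label{lem:contract}
Let $\mu$ be a distribution on $[q]^n$, let $f$ be a real function, and let $V_m$ be the average of $\mu[\Var_Sf]$ over all sets $S$ of size $m\le n$.
\begin{enumerate}[(a)]
\item If $\mu$ is $\eta$-spectrally independent and $m\ge2+2\eta$, then $\Var f\le C_\eta(n/m)^{1+\eta}V_m$.
\item If $\mu$ is two-sided $\eta$-spectrally independent, $\eta\le1/5$, and $m\ge1$, then $\Var f\le C(n/m)^{1+5\eta^2}V_m$.
\end{enumerate}
\end{lemma}

Part (a) is the known bound, and we include its short proof for completeness.

\subsection{Outline of Paper}

Section~\ref{sec:prelim} contains standard facts. Lemmas~\ref{lem:basic} and~\ref{lem:cascade} are proved in Section~\ref{sec:doubling}, and Proposition~\ref{prop:plant} in Section~\ref{sec:plant}. Section~\ref{sec:slow} gives the two slow examples, and Section~\ref{sec:resolvent} proves Lemma~\ref{lem:contract}. The theorems are deduced in Section~\ref{sec:main}, and Section~\ref{sec:open} lists what remains open.

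\section{Preliminaries}\label{sec:prelim}

Let $\nu$ be a distribution on $[q]^m$, for instance a pinning of $\mu$. Let $\mathcal H$ be the space of tuples $g=(g_1,\dots,g_m)$, where $g_i$ is a mean-zero function of $x_i$ on its support. Give it the inner product $\langle g,g'\rangle=\sum_i\nu(g_ig_i')$, and write $\bar g=\sum_ig_i$. The influence matrix is the self-adjoint operator on $\mathcal H$ given by
\[
(\Psi g)_i=\sum_{j\ne i}\E[g_j\mid x_i],
\qquad\text{so that}\qquad
\Var\bar g=\langle g,(I+\Psi)g\rangle .
\]
It has the same nonzero eigenvalues as the matrix used in~\cite{CLV}. For binary spins it is the matrix of Section~\ref{sec:intro}, with entries $\Cov(x_i,x_j)/\Var(x_i)$, and $\lambda_{\max}(\Psi)\le\eta$ if and only if
\begin{equation}\label{eq:SI}
\Var\Big(\sum_iu_ix_i\Big)\le(1+\eta)\sum_iu_i^2\Var(x_i)\qquad\text{for all }u.
\end{equation}

\begin{fact}\label{fact:var}
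Suppose that flipping one coordinate changes $W$ by a factor at most $\theta$. Then the tilt $\nu\propto\pi W$ satisfies $\Var_\nu(x_i)\ge p_i(1-p_i)/\theta$.
\end{fact}

\begin{proof}
Let $Z_0,Z_1$ be the $\pi$-means of $W$ with $x_i$ set to $0$ and $1$. The variance is $p_i(1-p_i)Z_0Z_1/\pi(W)^2$. One of $Z_0,Z_1$ is at least $\pi(W)$, and the other is at least $\pi(W)/\theta$.
\end{proof}

\begin{fact}\label{fact:periodic}
Let $S\sim\mathrm{Bin}(N,1/2)$, and let $g:\Z\to\R_{\ge0}$ have period $L\le\sqrt N/2$ and mean $H$ over a period. Then $H/2\le\E g(S)\le3H/2$.
\end{fact}

\begin{proof}
The mass function of $S$ is unimodal with maximum at most $1/\sqrt N\le1/(2L)$. The difference between the probabilities of two residue classes modulo $L$ is a sum of increments of this function over disjoint intervals, so it is at most $1/(2L)$. Thus each class has probability within $1/(2L)$ of $1/L$.
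\end{proof}

\begin{fact}[Good Codes; see, e.g., \cite{Spi}]\label{fact:code}
There are absolute constants $r_0,\gamma>0$ such that, for all large $d$, messages in $\{0,1\}^{\lfloor r_0d\rfloor}$ can be encoded as words in $\{\pm1\}^d$ and decoded from any $\gamma d$ errors, both in polynomial time.
\end{fact}

Padding gives all large lengths. We may decrease $\gamma$ so that $\gamma\le1/4$ and $1/\gamma\in\Z$.

\section{Spectral Independence via Doubling Weights}\label{sec:doubling}

In this section we prove Lemmas~\ref{lem:basic} and~\ref{lem:cascade}. A \emph{Bernoulli sum} is an integer constant plus a finite sum of independent Bernoulli variables with arbitrary means. We write $\nabla F(t)=F(t+1)-F(t)$. The following lemma says that, after smoothing, a cascade weight varies only on the scale of the smoothing.

\begin{lemma}\label{lem:smoothing}
Let $S$ be a Bernoulli sum with variance $s^2$, and let $F(t)=\E\,w_z(S+t)$. Then
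\[
|\nabla^mF(0)|\le\frac{Ca}{(1+s)^m}\,F(0)\qquad\text{for }m=1,2.
\]
\end{lemma}

We postpone the proofs of Lemmas~\ref{lem:basic} and~\ref{lem:smoothing} to Section~\ref{sec:technical}.

\begin{proof}[Proof of Lemma~\ref{lem:cascade}]
Fix a product measure $\pi$. Put $v_i=p_i(1-p_i)$, $s^2=\sum_iv_i$, and $Z_\pi=\pi(W)$. For $i\ne j$ let $F(t)$ be the $\pi$-mean of $w_z(t+\sum_{k\ne i,j}x_k)$. The standard deviation $s'$ of this sum satisfies $(1+s')^2\ge s^2+1/2$. The number $Z_\pi$ is a convex combination of $F(0),F(1),F(2)$, so $F(0)\le\rho^2Z_\pi$ by Lemma~\ref{lem:basic}. Lemma~\ref{lem:smoothing} gives
\begin{equation}\label{eq:two}
|\nabla^2F(0)|\le\frac{CaZ_\pi}{s^2+1/2},
\qquad
(\nabla F(0))^2\le\frac{CaZ_\pi^2}{s^2+1/2}.
\end{equation}

We have $\pi\big(W(x_i-p_i)(x_j-p_j)\big)=v_iv_j\nabla^2F(0)$ and $\pi\big(W(x_i-p_i)^2\big)\le\rho Z_\pi v_i$. Hence
\[
\pi(W\Lambda^2)\le\rho Z_\pi\sum_iu_i^2v_i+\frac{CZ_\pi}{s^2+1/2}\Big(\sum_i|u_i|v_i\Big)^2\le CZ_\pi\sum_iu_i^2v_i
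\]
by Cauchy--Schwarz. Since $\pi(\Lambda^2)=\sum_iu_i^2v_i$, the weight is $C$-tame.

Now let $\nu\propto\pi W$. The covariance of two bits is the determinant of their $2\times2$ table of probabilities, so
\[
\Cov_\nu(x_i,x_j)=v_iv_j\frac{F(0)F(2)-F(1)^2}{Z_\pi^2}
=v_iv_j\frac{F(0)\nabla^2F(0)-(\nabla F(0))^2}{Z_\pi^2}.
\]
By \eqref{eq:two} and Fact~\ref{fact:var}, $|\Psi(i,j)|\le Ca\,v_j/(s^2+1/2)$ for free $i\neq j$. The sum over $j$ is at most $Ca$.
\end{proof}

\subsection{Proof of Technical Lemmas}\label{sec:technical}

Since $\ell$ is a power of $4$, we can write $\omega_z=\omega^{(0)}$, where
\[
\omega^{(r)}(t)=\prod_{j\ge r}\big(1+a_j\chi(\lfloor t/4^j\rfloor)\big),
\]
$|a_j|\le a$, and only finitely many $a_j$ are nonzero. A \emph{cell of level $r$} is a set $\Z\cap[4^ru,4^r(u+1))$ with $u\in\Z$. We use two observations.
\begin{enumerate}[(O1)]
\item The function $\omega^{(r)}$ is constant on each cell of level $r$. For $j\le r$, its value there is the mean of $\omega^{(j)}$ over the cell. This holds because $\chi$ has mean zero.
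\item Between adjacent cells of level $r$, at most one factor of $\omega^{(r)}$ changes. Indeed, adding $1$ to $u$ turns its trailing base-$4$ digits from $3$ to $0$ and changes at most one other digit, and $\chi(3)=\chi(0)$. Here the digits of any $u\in\Z$ are the numbers $\lfloor u/4^i\rfloor\bmod4$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
For $t$ uniform in a period, the signs $\chi_j(t)$ are independent and uniform. So $\omega_z$ and $w_z$ have mean $1$, and $1/\omega_z$ has mean $(1-a^2)^{-J}$. By (O2) at level $\log_4\ell$, the values $\omega_z(t)$ and $\omega_z(t+\ell)$ are within a factor $\rho$. Both $w_z(t)$ and $w_z(t+1)$ are convex combinations of these two values, and
\[
w_z(t+1)-w_z(t)=\frac{\omega_z(t+\ell)-\omega_z(t)}{\ell}.
\]
Thus $w_z(t)$ is within a factor $\rho$ of $\omega_z(t)$, and within a factor $1+(\rho-1)/\ell$ of $w_z(t+1)$. All the claims follow.
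\end{proof}

Next we record a local estimate for Bernoulli sums. Write $\partial P(u)=P(u)-P(u-1)$.

\begin{lemma}\label{lem:kernel}
Let $S$ be a Bernoulli sum with mass function $P$, mean $\bar u$, and variance $s^2$. Put $\sigma=1+s$. Then for $0\le m\le3$ and all $u\in\Z$,
\[
|\partial^mP(u)|\le C\sigma^{-m-1}e^{-|u-\bar u|/\sigma}.
\]
\end{lemma}

\begin{proof}
Let $G(\zeta)=\E\zeta^S$. Then $\partial^mP(u)$ is the coefficient of $\zeta^u$ in $(1-\zeta)^mG(\zeta)$. Choose $h=\pm1/\sigma$ with $h(u-\bar u)\ge0$. Integrating over $\zeta=e^{h+\mathrm i\theta}$ gives
\[
|\partial^mP(u)|\le e^{-hu}\int_{-\pi}^{\pi}|1-\zeta|^m\,|G(\zeta)|\,d\theta .
\]
Reweighting by $e^{h'S}$ with $|h'|\le1$ keeps the summands independent and changes the variance of each by a factor at most $e$. Taylor's theorem for $\log G(e^h)$ therefore gives
\[
G(e^h)\le\exp(h\bar u+es^2h^2/2)\le Ce^{h\bar u}.
\]
If $v_i'$ are the variances of the summands after reweighting by $e^{hS}$, then
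\[
\frac{|G(\zeta)|}{G(e^h)}=\prod_i\big(1-4v_i'\sin^2(\theta/2)\big)^{1/2}\le e^{-cs^2\theta^2}\le Ce^{-c\sigma^2\theta^2/2}.
\]
Finally $|1-\zeta|\le e(1/\sigma+|\theta|)$. Integrating over $\theta$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smoothing}]
The weight $w_z$ is an average of translates of $\omega_z$, and a translate of a Bernoulli sum is a Bernoulli sum. So it suffices to prove the bound for $F(t)=\E\,\omega^{(0)}(S+t)$. We use the notation of Lemma~\ref{lem:kernel}.

We first bound $F(0)$ from below. By Chebyshev's inequality there is an integer $u_0$ with $|u_0-\bar u|\le2\sigma$ and $P(u_0)\ge3/(20\sigma)$. Since $|\partial P|\le C/\sigma^2$, there is an absolute $c_1\in(0,1]$ such that $P(u)\ge1/(20\sigma)$ whenever $|u-u_0|\le c_1\sigma$. Let $r\ge0$ be the largest integer with $4^r-1\le c_1\sigma$. Then $c_1\sigma/4\le4^r\le2\sigma$. Number the cells of level $r$ consecutively as $(I_i)_{i\in\Z}$ with $u_0\in I_0$, and let $\kappa_i$ be the value of $\omega^{(r)}$ on $I_i$. By (O1),
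\begin{equation}\label{eq:lower}
F(0)\ge\frac{4^r\kappa_0}{20\sigma}\ge c\kappa_0 .
\end{equation}

Next we compare $\kappa_i$ with $\kappa_0$. For $i\ne0$ let $k=\lceil\log_4|i|\rceil$. The cells of level $r+k$ containing $I_0$ and $I_i$ are equal or adjacent. By (O2), the products defining $\kappa_0$ and $\kappa_i$ differ in at most $k+1$ factors. Since $a\le a_*$, every factor lies in $[e^{-Ca},e^{Ca}]$. Hence $|\log(\kappa_i/\kappa_0)|\le Ca\log(2+|i|)$, and
\begin{equation}\label{eq:growth}
\kappa_i\le(2+|i|)^C\kappa_0,
\qquad
|\kappa_i-\kappa_0|\le Ca(2+|i|)^C\kappa_0 .
\end{equation}

Let $\varphi=\partial^mP$ with $m\in\{1,2\}$, so that $\sum_u\varphi(u)=0$. On $I_i$, Lemma~\ref{lem:kernel} gives
\[
|\varphi|\le C\sigma^{-m-1}e^{-c|i|},\qquad|\partial\varphi|\le C\sigma^{-m-2}e^{-c|i|}.
\]
Summing by parts and telescoping,
\begin{equation}\label{eq:telescope}
(-1)^m\nabla^mF(0)=\sum_u\varphi\,\omega^{(0)}
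=\sum_u\varphi\cdot(\omega^{(r)}-\kappa_0)+\sum_{j=0}^{r-1}\sum_u\varphi\cdot(\omega^{(j)}-\omega^{(j+1)}).
\end{equation}
By \eqref{eq:growth}, the first sum on the right has absolute value at most
\[
\sum_i4^r\cdot C\sigma^{-m-1}e^{-c|i|}\,|\kappa_i-\kappa_0|\le Ca\sigma^{-m}\kappa_0 .
\]
Now fix $j<r$. The function $\omega^{(j)}-\omega^{(j+1)}$ sums to zero on each cell of level $j+1$, and its absolute value is at most $a\omega^{(j+1)}$. On such a cell inside $I_i$, the oscillation of $\varphi$ is at most $C4^j\sigma^{-m-2}e^{-c|i|}$. Also, $\omega^{(j+1)}$ sums to $4^r\kappa_i$ over $I_i$. So the $j$th term in \eqref{eq:telescope} has absolute value at most
\[
\sum_iC4^j\sigma^{-m-2}e^{-c|i|}\cdot a\,4^r\kappa_i\le Ca\,4^j\sigma^{-m-1}\kappa_0 .
\]
These bounds form a geometric series with sum at most $Ca\sigma^{-m}\kappa_0$. Together with \eqref{eq:lower}, this proves the lemma.
\end{proof}

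\section{Hard Instances via Tame Weights}\label{sec:plant}

Our aim in this section is Proposition~\ref{prop:plant}. We start with the closure properties of tame weights.

\begin{lemma}\label{lem:closure}
\begin{enumerate}[(a)]
\item Positive constants are $1$-tame, and positive linear combinations of $K$-tame weights are $K$-tame.
\item The maximum of two $K$-tame weights is $2K$-tame.
\item If the coordinates are partitioned into $M$ blocks, each carrying a $K$-tame weight, then the product of these weights is $MK$-tame.
\item A $K$-tame, $\delta$-smooth weight is $3K$-spectrally independent under all external fields.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. Part (b) follows because the maximum lies between half the sum and the sum. For (c), write $W=\prod_lW_l$ and $\Lambda=\sum_l\Lambda_l$ according to the blocks. By Cauchy--Schwarz and the independence of the blocks under $\pi$,
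\[
\frac{\pi(W\Lambda^2)}{\pi(W)}\le M\sum_l\frac{\pi(W_l\Lambda_l^2)}{\pi(W_l)}\le MK\sum_l\pi(\Lambda_l^2)=MK\pi(\Lambda^2).
\]
For (d), let $\nu\propto\pi W$. By Fact~\ref{fact:var},
\[
\Var_\nu\Big(\sum_iu_ix_i\Big)\le\nu(\Lambda^2)\le K\sum_iu_i^2p_i(1-p_i)\le Ke^\delta\sum_iu_i^2\Var_\nu(x_i).
\]
Now use $e^\delta\le3$ and \eqref{eq:SI}.
\end{proof}

We choose the parameters of a cascade weight in the same way here and in Section~\ref{sec:slow}. Given $N$ with $\delta\sqrt N\ge32\rho$, let $\ell$ be the least power of $4$ with $\ell\ge\rho/\delta$. Let $J$ be the largest integer with $L=4^J\ell\le\sqrt N/2$. Then $w_z(|x|)$ is $\delta$-smooth by Lemma~\ref{lem:basic}, and
\begin{equation}\label{eq:params}
\frac{\sqrt N}{8}<L\le\frac{\sqrt N}{2},\qquad 4^J>\frac{\delta\sqrt N}{32\rho}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:plant}]
Let $M=\lfloor\eta/(6K_0)\rfloor$. Partition the coordinates into blocks $B_1,\dots,B_M$, each of size at least $N=\lfloor n/M\rfloor$. Since $n\ge D\ge\eta^2$, we have $\delta^2N\ge D/(2M)\ge\sqrt D$. Take $a=a_*$ and choose $\ell,J$ as above. If $\eta_0$ is large, then $M\ge\eta/(12K_0)$, and \eqref{eq:params} gives $4^J\ge D^{1/8}\ge\rho^2$. So $d=MJ$ satisfies $c\eta\log D\le d\le n$ and $\rho^M\le2^d$.

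Write $z=(z^1,\dots,z^M)$ with $z^l\in\{\pm1\}^J$, and define
\[
\xi(x)=\big(\chi_j(|x_{B_l}|)\big)_{l,j},
\qquad
R_z(x)=\prod_{l=1}^Mw_{z^l}(|x_{B_l}|),
\qquad
W_z=\max\{1,\,8^dR_z\}.
\]
Part (iv) is clear, since $a_*$ is a fixed rational number and $\ell\le n$.

The weight $R_z$ is $\delta$-smooth, and hence so is $W_z$. By Lemmas~\ref{lem:cascade} and~\ref{lem:closure}, $W_z$ is $2MK_0$-tame. It is therefore $6MK_0$-spectrally independent under all external fields, and $6MK_0\le\eta$. This proves (i).

Suppose $\xi(x)$ and $z$ differ in $k>\gamma d$ places. By Lemma~\ref{lem:basic} and the choice of $a_*$,
\[
R_z(x)\le\rho^M(1+a_*)^{d-k}(1-a_*)^k\le2^d\cdot2^d\cdot32^{-d}=8^{-d}.
\]
This proves (ii).

By Fact~\ref{fact:periodic}, the uniform average of $R_z$ is at least $2^{-M}\ge2^{-d}$. So the uniform average of $W_z$ is at least $4^d$. The total weight outside $A_z$ is at most $2^n$, and (iii) follows.
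\end{proof}

\section{Slow Relaxation via One-Dimensional Test Functions}\label{sec:slow}

Both examples in this section depend only on the sum of the coordinates. The uniform distribution has $\Cv=1$, so it settles the cases in which $D$ is bounded.

\subsection{Small Influences}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
We may assume $\sqrt D\ge32\rho$. Take $a=\min\{a_*,\eta/K_0\}$, choose $\ell,J$ as in \eqref{eq:params} with $N=n$, and let $w=w_z$ for any $z$. The distribution $\mu(x)\propto w(|x|)$ is $\delta$-smooth, and its tilts have total influence at most $\eta$ by Lemma~\ref{lem:cascade}. Let $H$ be the mean of $1/w$ over a period. By Lemma~\ref{lem:basic} and \eqref{eq:params},
\[
H\ge e^{a^2J}/\rho\ge cD^{a^2/3}.
\]

Define $g$ on $\Z$ by $g(0)=0$ and $\nabla g=1/w$, and put $f(x)=g(|x|)$. An edge $\{x,x'\}$ of the cube with $|x'|=|x|+1$ contributes
\[
\frac{\mu(x)\mu(x')}{\mu(x)+\mu(x')}\big(f(x')-f(x)\big)^2\le\frac{\mu(x)}{w(|x|)^2}
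\]
to $\sum_i\mu[\Var_if]$. With $S\sim\mathrm{Bin}(n,1/2)$, Fact~\ref{fact:periodic} gives
\[
\sum_i\mu[\Var_if]\le n\,\frac{\E[1/w(S)]}{\E[w(S)]}\le3nH .
\]

Let $t_0=\lfloor n/2\rfloor$, and consider the intervals $(t_0-L,t_0]$ and $[t_0+L,t_0+2L)$. Each is a full period of $w$, and on each the mass function of $S$ is at least $c/\sqrt n$. Since $\E w(S)\le3/2$ and $L>\sqrt n/8$, each contains $|x|$ with $\mu$-probability at least $c$. The function $g$ is increasing and $g(t_0+L)-g(t_0)=HL$. Hence $\Var f\ge cH^2L^2\ge cH^2n$, and so $\Cv\ge cH$.
\end{proof}

\subsection{Large Influences}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
We use spins $x_i\in\{\pm1\}$ and write $T=\sum_ix_i$. Let $t_0=\eta/\tanh(\delta/2)$, so that $2\le2\eta/\delta\le t_0\le3\eta/\delta$. We may assume $\sqrt n\ge t_0$, since otherwise $D\le9\eta^2$. Let $\phi$ be the odd function with $\phi(t)=\eta/\max\{t,t_0\}$ for $t>0$. Define $w$ on the integers of the same parity as $n$ by
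\[
\frac{w(t+1)}{w(t-1)}=\frac{1+\phi(t)}{1-\phi(t)},\qquad\min w=1 .
\]
Then $w$ is even and nondecreasing in $|t|$. The distribution $\mu\propto w(T)$ is $\delta$-smooth, and the mean of $x_i$ given the other spins is $\phi(T-x_i)$.

We first check spectral independence. Consider a pinning with $m\ge2$ free spins. By symmetry we may assume that the pinned spins have sum $y\ge0$. The free spins have a common mean $r$, and $r\ge0$ because $w(y+t)\ge w(y-t)$ for $t\ge0$. For a free spin $i$,
\[
\E[x_iT]=1+\E\big[(T-x_i)\phi(T-x_i)\big]\le1+\eta,
\]
and therefore
\[
\Cov(x_i,T)\le1+\eta-r(mr+y)\le1+\eta-mr^2 .
\]
All off-diagonal entries of $\Psi$ equal some $\psi\in[-1,1]$, so its eigenvalues are $(m-1)\psi$ and $-\psi\le1\le\eta$. If $m\le1+\eta$, then $(m-1)\psi\le\eta$ trivially. Otherwise
\[
1+(m-1)\psi=\frac{\Cov(x_i,T)}{1-r^2}\le\frac{1+\eta-mr^2}{1-r^2}\le1+\eta .
\]

We now bound $\Cv$. For $t\ge t_0$ we have $w(t+1)/w(t-1)\ge e^{2\eta/t}\ge((t+2)/t)^\eta$. Multiplying these inequalities and using $w\ge1$ gives $w(t)\ge(|t|/(2t_0))^\eta$ for all $t$. Under the uniform measure, $|T|\ge\sqrt n$ with probability at least $c$. So the uniform average of $w(T)$ is at least $c_\eta(\sqrt n/t_0)^\eta$. The event $|T|\le t_0+2$ has uniform probability at most $Ct_0/\sqrt n$, and on it $w(T)\le e^{2\eta+1}$ by smoothness. Hence
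\[
\mu(|T|\le t_0+2)\le C_\eta(t_0/\sqrt n)^{1+\eta}.
\]
Let $f$ be $T/t_0$ truncated to $[-1,1]$. It has mean zero. Since $w$ is nondecreasing in $|t|$, we have $\Var f\ge\mu(|T|\ge\sqrt n)\ge c$. Also $\Var_if\le t_0^{-2}$, and $\Var_if=0$ unless $|T|\le t_0+2$. Therefore
\[
\sum_i\mu[\Var_if]\le C_\eta(t_0/\sqrt n)^{\eta-1}\le C_\eta D^{-(\eta-1)/2}.\qedhere
\]
\end{proof}

\section{Variance Contraction via a Resolvent Potential}\label{sec:resolvent}

We prove Lemma~\ref{lem:contract} by the following process. Given a pinning $\tau$ with $k$ free coordinates, choose one of them uniformly and pin it to a value drawn from its marginal under $\mu^\tau$. Call the result $\tau'$. If we start from the empty pinning, then $V_k$ is the expectation of $\Var_{\mu^\tau}f$ when $k$ coordinates remain free. In particular $V_n=\Var f$.

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Fix $\tau$, and use the notation of Section~\ref{sec:prelim} for $\nu=\mu^\tau$. Define $h=h^\tau\in\mathcal H$ by $h_i=\E[f\mid x_i]-\E f$. Then $\Cov(f,\bar g)=\langle h,g\rangle$ for all $g\in\mathcal H$. Taking $g=h$ and applying Cauchy--Schwarz gives
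\begin{equation}\label{eq:h}
\|h\|^2\le(1+\eta)\Var_{\mu^\tau}f .
\end{equation}
By the law of total covariance, any functions $f_1,f_2$ satisfy
\begin{equation}\label{eq:total}
\Cov_{\mu^\tau}(f_1,f_2)-\E_{\tau'}\Cov_{\mu^{\tau'}}(f_1,f_2)
=\frac1k\sum_j\Cov_{\mu^\tau}\big(\E[f_1\mid x_j],\E[f_2\mid x_j]\big).
\end{equation}
In particular, averaging over the pinnings with $k$ free coordinates,
\begin{equation}\label{eq:step}
V_k-V_{k-1}=\frac1k\,\E\|h^\tau\|^2 .
\end{equation}
With \eqref{eq:h} this gives $V_{k-1}\ge(1-(1+\eta)/k)V_k$. Multiplying over $m<k\le n$ proves (a).

For (b), the operator $\frac12I+\Psi$ has spectrum in $[0.3,0.7]$. Define
\begin{equation}\label{eq:potential}
\Phi_\tau=\max_{g}\Big\{2\Cov(f,\bar g)-\Var\bar g+\frac12\sum_i\Var g_i\Big\}
=\big\langle h,(\tfrac12I+\Psi)^{-1}h\big\rangle .
\end{equation}
The expression in braces is unchanged by adding constants to the $g_i$. By \eqref{eq:h},
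\begin{equation}\label{eq:compare}
\|h\|^2\le\Phi_\tau\le4\Var_{\mu^\tau}f .
\end{equation}
Let $g\in\mathcal H$ be the maximizer. Then $h=(\frac12I+\Psi)g$ and $\Phi_\tau=\langle g,(\frac12I+\Psi)g\rangle\ge0.3\|g\|^2$.

We bound $\Phi_{\tau'}$ from below by using the same functions $g_i$ in \eqref{eq:potential}. The function at the newly pinned coordinate becomes a constant. Note that $\E[\bar g\mid x_j]=((I+\Psi)g)_j$. Also, applying $\Psi$ to the tuple whose only nonzero component is $g_i$ shows that
\[
\sum_j\Var\big(\E[g_i\mid x_j]\big)\le(1+\eta^2)\Var g_i .
\]
Applying \eqref{eq:total} to each of the three terms in \eqref{eq:potential}, we obtain
\begin{align*}
k\,(\Phi_\tau-\E_{\tau'}\Phi_{\tau'})
&\le2\big\langle(\tfrac12I+\Psi)g,(I+\Psi)g\big\rangle-\|(I+\Psi)g\|^2+\frac{1+\eta^2}{2}\|g\|^2\\
&=\big\langle g,(\tfrac12I+\Psi)g\big\rangle+\|\Psi g\|^2+\frac{\eta^2}{2}\|g\|^2\\
&\le\Phi_\tau+\frac32\eta^2\|g\|^2\\
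&\le(1+5\eta^2)\Phi_\tau .
\end{align*}

Put $r=1+5\eta^2\le1.2$, and let $\bar\Phi_k$ be the expectation of $\Phi_\tau$ when $k$ coordinates are free. We have shown that $\bar\Phi_{k-1}\ge(1-r/k)\bar\Phi_k$ for $k\ge2$. Hence $\bar\Phi_k\le C(k/m)^r\bar\Phi_m$ for $k\ge m\ge1$. By \eqref{eq:step} and \eqref{eq:compare},
\[
V_n\le V_m+\sum_{k=m+1}^n\frac{\bar\Phi_k}{k}
\le V_m+\frac{CV_m}{m^r}\sum_{k=m+1}^nk^{r-1}
\le C\Big(\frac nm\Big)^rV_m .\qedhere
\]
\end{proof}

For smooth distributions we stop the process once about $\delta^{-2}$ coordinates remain. The next lemma handles these.

\begin{lemma}\label{lem:base}
Let $\nu$ be a $\delta$-smooth distribution on $\{0,1\}^m$. Then $\Cv(\nu)\le2e^{2m}$. If $m\delta^2\le1$, then $\Cv(\nu)\le6$.
\end{lemma}

\begin{proof}
Let $\pi$ be uniform, let $x^i$ be $x$ with its $i$th bit flipped, and put $d_if(x)=f(x)-f(x^i)$. The Poincar\'e inequality on the cube says that $\Var_\pi f\le\frac14\sum_i\pi((d_if)^2)$. Since $e/(1+e)^2>1/6$, we also have $\nu((d_if)^2)\le6\nu[\Var_if]$. The first claim follows because $e^{-m}\le\nu/\pi\le e^m$.

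For the second, let $u=\sqrt{\nu/\pi}$, so that $|d_iu|\le\delta u$. Subtract a constant from $f$ so that $\pi(fu)=0$. From $d_i(fu)(x)=f(x)\,d_iu(x)+u(x^i)\,d_if(x)$ we get
\[
\nu(f^2)=\Var_\pi(fu)\le\frac{m\delta^2}{2}\nu(f^2)+\frac12\sum_i\nu((d_if)^2).
\]
Thus $\Var_\nu f\le\nu(f^2)\le6\sum_i\nu[\Var_if]$.
\end{proof}

\section{Proofs of Main Results}\label{sec:main}

We begin with the query lower bound. For each fixed $x$ and uniformly random $z$, Hoeffding's inequality and $\gamma\le1/4$ give
\begin{equation}\label{eq:hit}
\Pr_z[x\in A_z]\le e^{-d/8}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
The constant weight $1$ and the weights $W_z$ of Proposition~\ref{prop:plant} lie in $\mathcal W$. Choose $c$ so that $D^{c\eta}\le e^{d/32}$. By increasing $\eta_0$ we may assume that $d$ is large.

Run the algorithm on the weight $1$. Call the run \emph{bad for $z$} if some query lies in $A_z$ or, in case (a), if the output does. This run does not depend on $z$. By \eqref{eq:hit} and averaging, there is a $z$ for which it is bad with probability at most $\varepsilon=(e^{d/32}+1)e^{-d/8}$. A run that is not bad coincides with the run on $W_z$ that uses the same random bits.

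In case (a), the output on $W_z$ therefore lies in $A_z$ with probability at most $\varepsilon$. Its distance from $\mu_z$ is at least $1-4^{-d}-\varepsilon\ge1-e^{-d/32}$.

In case (b), the output distributions on $1$ and on $W_z$ are within total variation distance $\varepsilon<1/3$. The two partition functions differ by a factor at least $4^d>D^{2c\eta}$, so no output is correct for both. The algorithm cannot succeed with probability $2/3$ on both.
\end{proof}

For the computational version we use two known results. First, for any nonempty subset of $\{0,1\}^m$, a random system of affine equations over $\mathbb F_2$, sampled in polynomial time without knowledge of the subset, leaves exactly one of its elements with probability $\Omega(1/m)$~\cite{VV}. Second, under the Exponential Time Hypothesis, $k$-Clique on $v$-vertex graphs cannot be solved in time $g(k)v^{o(k)}$ for any computable $g$~\cite{CHKX}. The latter reduction is deterministic, so the same holds for randomized algorithms under the randomized hypothesis.

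\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Let $G$ be a graph on $v$ vertices, and let $k\le v$ exceed a large absolute constant. Apply Proposition~\ref{prop:plant} with $\eta=k$, $n=v^{C_1}$, and $\delta=n^{-1/4}$, where $C_1$ is a large absolute integer. Then $D=v^{C_1/2}\ge\eta^2$ and $\lfloor r_0d\rfloor\ge k\lceil\log_2v\rceil$. So every $k$-set of vertices can be written as a message for the code of Fact~\ref{fact:code}, by listing it in increasing order and padding with zeros. Draw a random affine system as above. Call a message \emph{valid} if it represents a $k$-clique in this way and satisfies the system.

Build a circuit that acts on $x$ as follows. It decodes $\xi(x)$ to a message and re-encodes that message as $z$. If decoding succeeds, the message is valid, and $x\in A_z$, it outputs $W_z(x)$. Otherwise it outputs $1$. By Proposition~\ref{prop:plant}(iv), the circuit can be built in time $v^{O(1)}$, with an absolute exponent.

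If no message is valid, the circuit computes the weight $1$. Suppose exactly one message is valid, with codeword $z$. For $x\in A_z$ the decoder finds this message, and the output is $W_z(x)$. For $x\notin A_z$ the output is $1=W_z(x)$. So the circuit computes $W_z$. In both cases the promise holds.

Run the assumed sampler on the circuit, stopping it at its time bound. Decode $\xi$ of its output, and accept if the result is a $k$-clique. We never accept wrongly. If $G$ has a $k$-clique, exactly one message is valid with probability $\Omega(1/d)$. In that case the sample lies in $A_z$ with probability at least $1/2-4^{-d}$, and then we accept. After $O(d)$ repetitions we have solved $k$-Clique with bounded error in time $g(k)v^{O(1+h(k))}=g(k)v^{o(k)}$, a contradiction.

An estimator for $Z$ is used in the same way. It distinguishes $Z=2^n$ from $Z\ge4^d2^n$, and taking a median of independent runs makes its error probability $o(1/d)$.
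\end{proof}

We turn to the Glauber dynamics.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $m=1$ in Lemma~\ref{lem:contract}(b). The quantity $V_1=\frac1n\sum_i\mu[\Var_if]$ is the Dirichlet form of the Glauber dynamics.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relax}]
The lower bound follows from Propositions~\ref{prop:small} and~\ref{prop:large}. Both examples are two-sided $\eta$-spectrally independent: the first because total influence bounds the spectral radius, and the second because $\eta\ge1$.

For the upper bound, let $m=\min\{n,\max\{\lceil2+2\eta\rceil,\lfloor\delta^{-2}\rfloor\}\}$, so that $n/m\le2D$. Pinnings of $\mu$ are $\delta$-smooth. By Lemma~\ref{lem:base}, those with $m$ free coordinates have $\Cv\le C_\eta$. Hence
\[
V_m\le C_\eta\,\frac mn\sum_i\mu[\Var_if].
\]
If $m=n$ we are done. Otherwise apply Lemma~\ref{lem:contract}, using (b) for $\eta\le1/5$ and (a) for $\eta>1/5$. This gives $\Cv(\mu)\le C_\eta(n/m)^{\alpha_+(\eta)}\le C_\eta D^{\alpha_+(\eta)}$.
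\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mrf}]
Let the graph be a disjoint union of $B=n/\Delta$ cliques of size $\Delta$. Each clique carries one of our weights on $\Delta$ coordinates, with $\delta=1$ and $D=\Delta$. The product is $\frac14$-marginally bounded. It is $\eta$-spectrally independent because its influence matrices are block diagonal.

(a) We use Wilson's method~\cite{Wil}. Give every clique the same distribution $\nu$, chosen by Theorem~\ref{thm:relax} with $\Cv(\nu)\ge c_\eta\Delta^{\alpha_-(\eta)}$. Its spectral gap is $\lambda=1/(\Delta\Cv(\nu))$. Let $f$ be an eigenfunction with eigenvalue $1-\lambda$, scaled so that $f(x^*)=\|f\|_\infty=1$ for some $x^*$. Let $f_k$ be its copy on the $k$th clique, and put $F=\sum_kf_k$.

For the Glauber dynamics on the whole graph, $f_k$ has eigenvalue $1-\lambda/B$. For $k\ne l$, the product $f_kf_l$ has eigenvalue $1-2\lambda/B\in[0,(1-\lambda/B)^2]$. Start every clique at $x^*$. At time $t$ the $f_k$ have nonpositive covariances, so $F$ has mean $B(1-\lambda/B)^t$ and variance at most $B$. At stationarity $F$ has mean $0$ and variance at most $B$. By Chebyshev's inequality for the event $F\ge2\sqrt B$, the total variation distance is at least $1/2$ as long as $(1-\lambda/B)^t\ge4/\sqrt B$. Since $B/\lambda=n\Cv(\nu)$ and $B\ge256$, we get $\Tmix\ge c\,n\Cv(\nu)\log B$.

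(b) Give the $k$th clique the potential $W_{z_k}$ of Proposition~\ref{prop:plant}, with $z_1,\dots,z_B$ independent and uniform. Let $Q=\lfloor e^{d/16}\rfloor$, and suppose the algorithm makes at most $BQ/10$ queries. Call the $k$th clique \emph{hit} by a configuration if the restriction of the configuration to it lies in $A_{z_k}$.

At most $B/10$ cliques receive more than $Q$ queries. Suppose the $k$th clique receives at most $Q$ queries and is hit by the output. Consider the run with the same random bits in which its potential is replaced by $1$. In that run, either one of the first $Q$ queries to this clique lies in $A_{z_k}$, or the two runs coincide and the output hits the clique. The modified run is independent of $z_k$, so by \eqref{eq:hit} this has probability at most $(Q+1)e^{-d/8}\le1/10$.

Hence, for some choice of $z_1,\dots,z_B$, the expected fraction of cliques hit by the output is at most $1/5$. Under the target distribution it is at least $1-4^{-d}$. The total variation distance therefore exceeds $1/2$. Finally, $BQ/10\ge\Delta^{c\eta}n$ for suitable $c$ and $\eta_0$, because $d=\Omega(\eta\log\Delta)$.
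\end{proof}

\section{Open Problems}\label{sec:open}

\begin{itemize}
\item Our bounds determine the exponents only up to constant factors. For large $\eta$, the exponent of $D$ in Theorem~\ref{thm:relax} lies between $(\eta-1)/2$ and $\eta$. What is its value, and does some other algorithm achieve a smaller one?

\item The quadratic upper bound uses both sides of the spectrum. If only $\lambda_{\max}(\Psi^\tau)\le\eta$ is assumed and $\eta$ is small, our arguments place the exponent for smooth distributions between $c\eta^2$ and $\eta$. Which order is correct?

\item The potentials in Theorem~\ref{thm:mrf} involve $\Delta$ spins, while for pairwise potentials the degree is irrelevant~\cite{GP}. What is the optimal constant in \eqref{eq:CLV} for interactions among at most $k$ spins, as a function of $k$?
\end{itemize}

\end{document}
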